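# Source-Channel Separation Under the Conditional-Distribution Perception Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional-distribution perception measure compares the laws of a source and its reconstruction given the encoder output. We ask whether separate source and channel coding remains optimal when this output is sent over a noisy channel and no shared randomness is available. At zero perception loss it does, for every finite alphabet source and for every square-integrable source under squared error. This is in contrast to the marginal-distribution measure. At positive perception loss the answer depends on the source. For the uniform Bernoulli source, separation is suboptimal over some channel at every operating point where the perception loss is positive and both constraints are active. Our main result concerns sources with a density on $\mathbb R^L$, under squared error and the squared quadratic Wasserstein distance: separation is optimal over every channel if and only if the source is Gaussian. For scalar sources, it is optimal over all channels of at least a given capacity if and only if the Shannon lower bound is tight at that rate.

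## I. Introduction

The rate-distortion-perception (RDP) tradeoff [2] adds to classical rate-distortion theory a constraint on the law of the reconstruction. When this constraint compares the marginal laws of entire sequences, the tradeoff depends on the randomness shared by the encoder and decoder [3]–[5]. So does the validity of source-channel separation. Qu et al. [6] and Tian et al. [7] showed that separation is optimal with unlimited shared randomness and suboptimal without it. It fails even at zero perception loss, for a Gaussian source over a Gaussian channel and for a uniform Bernoulli source over a binary symmetric channel.

Mentzer et al. [8] proposed comparing the two laws conditioned on the encoder output. Salehkalaibar, Chen, Khisti, and Yu [1] characterized the resulting RDP function without shared randomness. They evaluated it for Bernoulli and Gaussian sources and extended the Shannon lower bound to it. A recent survey is [9]. In these works the encoder output reaches the decoder intact.

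To our knowledge, the conditional measure has not been studied over a noisy channel. The new feature is that the decoder does not know the variable on which the measure is conditioned. Capacity limits the information between the encoder output and the *reconstruction*. The converse in [1] needs a limit on the information between the encoder output and the *source*, which can now be infinite. We obtain the following results.

- At zero perception loss, separation is optimal (Theorem 1). The perception constraint can be met exactly despite channel decoding errors.
- For the uniform Bernoulli source, we find all operating points at which joint coding beats separation over some channel (Theorem 2).
- The Shannon lower bound of [1] also bounds the capacity needed by any joint source-channel code (Theorem 3). Hence separation is optimal for Gaussian vector sources over every channel (Corollary 1). A scalar Gaussian source can be sent optimally over a Gaussian channel without coding, by adding noise at the encoder (Corollary 2).
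- For every other source with a density, separation fails over some channel (Theorem 4).

One tool in the converse is a coupling lemma for two distributions, proved in Appendix C. Its equal-marginal case is due to Zou et al. [10], whose proof is different. The channels in our counterexamples use the matched input cost of Gastpar et al. [11].

Section II sets up the problem and treats zero perception loss. Sections III and IV deal with finite and continuous alphabets, and Section V concludes. Longer proofs appear in the appendices.

*Notation:* Logarithms are natural. We write $h$ for differential entropy, $H_b$ for binary entropy, $\mathrm{KL}$ for relative entropy, and $W_2$ for the quadratic Wasserstein distance. We set $a\wedge b=\min\{a,b\}$ and $a*b=a(1-b)+b(1-a)$. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm.

## II. Problem Formulation

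### A. System Model

The source $\{X(t)\}$ is i.i.d. with law $p_X$ on $\mathcal X$. As in [1], the distortion $\Delta$ is additive, and $\phi$ is the optimal transport cost induced by an additive cost $c$. Both $\Delta$ and $c$ are finite and nonnegative, and vanish exactly on the diagonal. We consider two settings.

- *Finite setting:* $|\mathcal X|<\infty$.
- *Quadratic setting:* $\mathcal X=\mathbb R^L$, $\mathbb E\|X\|^2<\infty$, $\Delta(x,\hat x)=\|x-\hat x\|^2$, and $\phi=W_2^2$.

A channel consists of a memoryless kernel $s\mapsto Q_s$ between standard Borel alphabets, an input cost $\rho\ge0$, and a budget $\Gamma$ that some input meets. Its capacity is $C=\sup\{I(S;Y):\mathbb E\rho(S)\le\Gamma\}$.

A code consists of a stochastic encoder $p_{S^n|X^n}$ with $\sum_t\mathbb E\rho(S(t))\le n\Gamma$ and a stochastic decoder $p_{\hat X^n|Y^n}$. Thus $X^n\leftrightarrow S^n\leftrightarrow Y^n\leftrightarrow\hat X^n$ is a Markov chain, and
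$$I(S^n;\hat X^n)\le nC.\tag{1}$$

**Definition 1.** A pair $(D,P)$ with $D>0$ and $P\ge0$ is *achievable* over a channel if some code satisfies
$$\tfrac1n\mathbb E\,\Delta(X^n,\hat X^n)\le D,\qquad \tfrac1n\mathbb E\,\phi(p_{X^n|S^n},p_{\hat X^n|S^n})\le P.$$

### B. Separation

Let $R_{\rm C}(D,P)$ be the operational RDP function of [1], in which the encoder output is delivered without error. By [1, Theorems 1 and 3], in both settings
$$R_{\rm C}(D,P)=\inf I(X;U),\tag{2}$$
where the infimum is over Markov chains $X\leftrightarrow U\leftrightarrow\hat X$ with $\mathbb E\Delta(X,\hat X)\le D$ and $\mathbb E\phi(p_{X|U},p_{\hat X|U})\le P$. This function is convex [1, Proposition 2], and hence continuous in $D>0$.

**Definition 2.** *Separation holds* for a source and a channel if every achievable pair satisfies $R_{\rm C}(D,P)\le C$.

The first part of the next theorem justifies this terminology.

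**Theorem 1.** In either setting, for every channel and every $D>0$:

1. If $R_{\rm C}(D,P)<C$, then $(D,P)$ is achievable.
2. If $(D,0)$ is achievable, then $R_{\rm C}(D,0)\le C$.

*Proof:* See Appendix A. To meet the perception constraint exactly, the encoder deliberately makes errors with the same statistics as those of the channel decoder. ∎

## III. Finite Alphabet Sources

Part 2 of Theorem 1 does not extend to $P>0$. For the binary example of [1], the failure can be located exactly.

**Theorem 2.** Let $X\sim\mathrm{Ber}(\frac12)$, and let $\Delta$ and $c$ be the Hamming distance. A pair $(D,P)$ is achievable over some channel with $C<R_{\rm C}(D,P)$ if and only if $0<P<D<\frac12$. The channel can be chosen to have finite alphabets.

*Proof:* See Appendix B. A coarse description is sent digitally, and the residual is sent without coding over a channel with three inputs. One of these inputs consumes no capacity, yet it makes the conditional laws of the source and reconstruction agree. ∎

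*Remark 1:* A hybrid digital and uncoded scheme is also used in [6] for the marginal measure. It improves on separation at $P=0$, which is impossible here by Theorem 1.

## IV. Continuous Alphabet Sources

This section concerns the quadratic setting. Let $R(\cdot)$ be the classical rate-distortion function of $X$. The quantity $D^*$ in [1, Theorem 4] has the variational form
$$D^*=\frac{D+\sqrt{(2D-(D\wedge P))(D\wedge P)}}{2}=\inf_{0\le r<1}\frac{(1-r)D+rP}{1-r^2}.\tag{3}$$
The optimal value of $r$ is $(D-(D\wedge P))/(2D^*)$, understood as a limit when $P=0$. It satisfies $D=(1+r^2)D^*$ and $D\wedge P=(1-r)^2D^*$.

The following identity is known [9, Eqs. (24) and (38)]. We include its short proof.

**Proposition 1.** $R_{\rm C}(D,P)=R(D^*)$.

*Proof:* Consider a chain in (2) with losses $(D_0,P_0)$. Put $a=\mathbb E\|X-\mathbb E[X|U]\|^2$ and $b=\mathbb E\|\hat X-\mathbb E[\hat X|U]\|^2$. Then $D_0\ge a+b$, and $D_0-P_0\le2\sqrt{ab}$ by the Cauchy–Schwarz inequality. Hence $(1-r)D_0+rP_0\ge(1-r^2)a$ for all $r\in[0,1)$, so $a\le D^*$ and $I(X;U)\ge R(D^*)$.

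Conversely, take $U$ with $a\le D^*$. Let $\bar X=\mathbb E[X|U]$, and let $X'$ be a conditionally independent copy of $X$ given $U$. The losses of $\hat X=\bar X+r(X'-\bar X)$ are at most $(1+r^2)a$ and $(1-r)^2a$. Now use the optimal $r$. ∎

Our converse states that the bound of [1, Theorem 4] remains valid with capacity in place of rate.

**Theorem 3.** Let $X$ have a density and coordinate variances $\sigma_1^2,\dots,\sigma_L^2$. If $(D,P)$ is achievable over a channel of capacity $C$, then
$$C\ge h(X)-\sum_{\ell=1}^L\frac12\log(2\pi e\,\omega_\ell)\ge h(X)-\frac L2\log\frac{2\pi eD^*}{L},\tag{4}$$
where $\omega_\ell=\omega\wedge\sigma_\ell^2$ and $\omega$ is chosen so that $\sum_\ell\omega_\ell=D^*\wedge\sum_\ell\sigma_\ell^2$.

*Proof:* See Appendix C. Given the encoder output, the source and reconstruction are independent. We replace this independent coupling by a closer one. In the classical Shannon lower bound, the information spent in doing so is exactly offset by the distortion saved. ∎

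**Corollary 1.** If $X$ is a nondegenerate Gaussian vector, then separation holds for every channel.

*Proof:* After a rotation, the coordinates are independent. The middle term of (4) is then the reverse water-filling formula for $R(D^*)$. Apply Proposition 1. ∎

The next corollary is the counterpart of Goblick's result on uncoded transmission [12].

**Corollary 2.** Let $X\sim\mathcal N(0,1)$, and consider the additive Gaussian channel with unit noise variance and power budget $\Gamma>0$. For $r\in[0,1]$, the least distortion at perception loss $P=(1-r)^2/(1+\Gamma)$ is $D=(1+r^2)/(1+\Gamma)$. It is attained with $n=1$ by
$$S=\sqrt{\frac{\Gamma}{\Gamma+r^2}}\,\big(\sqrt\Gamma X+rZ\big),\qquad \hat X=\frac{\sqrt{\Gamma+r^2}}{1+\Gamma}\,Y,$$
where $Z\sim\mathcal N(0,1)$ is generated privately by the encoder.

*Proof:* Direct calculation gives the stated distortion. Given $S$, the variables $X$ and $\hat X$ are Gaussian with standard deviations $r/\sqrt{\Gamma+r^2}$ and $\sqrt{\Gamma+r^2}/(1+\Gamma)$. The difference $D-P$ is twice their product, which gives the stated $P$. Thus $D^*=1/(1+\Gamma)=e^{-2C}$. Since $D^*$ is strictly increasing in $D$, optimality follows from Corollary 1. ∎

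*Remark 2:* In [1], the tradeoff is traced by adding noise at the decoder. Here the same curve is traced by a deterministic decoder and a noise-adding encoder.

Our main result shows that Corollary 1 characterizes Gaussian sources.

**Theorem 4.** Let $X$ be a square-integrable source with a density on $\mathbb R^L$.

1. Separation holds for every channel if and only if $X$ is Gaussian.
2. Let $L=1$ and $0<D_0\le\mathrm{Var}(X)$. Separation holds for every channel with $C\ge R(D_0)$ if and only if $R(D_0)=h(X)-\frac12\log(2\pi eD_0)$. Equivalently, $X$ is distributed as $U+N$, where $N\sim\mathcal N(0,D_0)$ is independent of $U$.

*Proof:* See Appendix D. We use an optimal test channel at distortion $D_1$ as the physical channel, and we perturb its input by a small simulated copy of its noise. For small $r$, this lowers $(1-r)D+rP$ by about $r^2L/(2|R'(D_1)|)$, whereas separation lowers it by $r^2D_1$. These gains agree over an interval $(0,D_0)$ only if the Shannon lower bound is tight there. ∎

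*Remark 3:* Uniform and Laplace variables have no Gaussian component, so separation fails for them over channels of arbitrarily large capacity. For a finite mixture of nondegenerate scalar Gaussians, it holds over all channels of sufficiently large capacity. In every case, (4) shows that the capacity saved by joint coding is at most the gap in the classical Shannon lower bound at $D^*$.

## V. Conclusion

Conditioning the perception measure on the encoder output restores source-channel separation at zero perception loss. In the quadratic setting, among sources with a density, it restores separation at all perception levels and over all channels only for Gaussian sources. Our counterexample channels are tailored to the source, and we do not determine the optimal tradeoff for a prescribed non-Gaussian source and channel. The corresponding classification for sources without a density also remains open.

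## Appendix A: Proof of Theorem 1

*Part 1.* Choose $D'<D$ with $R_{\rm C}(D',P)<C$. There is a source code of some length $k$ whose output $M$ has $H(M)<kC$ and whose losses are at most $(D',P)$. Apply it to $N$ independent blocks. The resulting code has length $n=Nk$ and output $J=(M_1,\dots,M_N)$. By product couplings, its losses are still at most $(D',P)$.

The lossless source-channel coding theorem gives a map $J\mapsto S^n$ meeting the cost constraint, and an estimate $J'$ based on $Y^n$, with $\epsilon_N=\mathbb P\{J'\ne J\}\to0$. The laws of $J'$ and $J$ are within $\epsilon_N$ in total variation. Using a maximal coupling, the decoder can therefore randomize $J'$ into $\hat J\sim p_J$ with $\mathbb P\{\hat J\ne J\}\le2\epsilon_N$.

Given $S^n$, draw $K$ from $p_{\hat J|S^n}$, independently of everything else. The triples $(J,S^n,K)$ and $(J,S^n,\hat J)$ have the same law. Hence $K\sim p_J$ and $\mathbb P\{K\ne\hat J\}\le4\epsilon_N$.

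In the actual system, the source encoder produces $K$ from $X^n$, and the channel input is drawn from $p_{S^n|K}$. The receiver forms $\hat J$ and passes it to the source decoder. This reproduces the law of $(K,S^n,Y^n,\hat J)$ above, so the cost constraint holds.

Given $S^n$, the laws of $X^n$ and $\hat X^n$ are mixtures of the source code's conditional laws, with the *same* weights $p_{\hat J|S^n}$. Mixing the corresponding couplings shows that the perception loss is at most $P$.

Since $\mathbb P\{K=\hat J=j\}\le p_J(j)$, the event $\{K=\hat J\}$ contributes at most $D'$ to the distortion. The contribution of its complement tends to zero. In the finite setting, this is because $\Delta$ is bounded. In the quadratic setting, it follows from uniform integrability, since each $X(t)$ and $\hat X(t)$ has one of finitely many fixed square-integrable laws.

*Part 2.* If $P=0$, then $(X^n,S^n)$ and $(\hat X^n,S^n)$ have the same law. Let $T$ be an independent uniform time index. The chain $X(T)\leftrightarrow(S^n,T)\leftrightarrow\hat X(T)$ is feasible in (2). By (1),
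$$nI(X(T);S^n,T)\le I(X^n;S^n)=I(\hat X^n;S^n)\le nC.\qquad∎$$

## Appendix B: Proof of Theorem 2

Put $\kappa(a)=\log2-H_b(a)$ and $v(a)=2a(1-a)$.

If $D\ge\frac12$, then $R_{\rm C}(D,P)=0$. If $D<\frac12$ and $P\ge D$, then $R_{\rm C}(D,P)=\kappa(D)$ by [1, Remark 3], and Shannon's converse applies. The case $P=0$ is covered by Theorem 1. From now on, assume $0<P<D<\frac12$.

*Step 1: The optimal source code.* By [1, Theorem 2 and Lemma 3], $R_{\rm C}(D,P)$ is the minimum of $\mathbb E\kappa(A)$ over random pairs $0\le\hat A\le A\le\frac12$ with $\mathbb E[A*\hat A]\le D$ and $\mathbb E[A-\hat A]\le P$.

Both constraints are affine in $\hat A$, so we may assume $\hat A\in\{0,A\}$. The function $\kappa(a)$ is convex in $a$. It is also convex in $v(a)$, being a power series with positive coefficients in $(1-2a)^2=1-2v(a)$. Applying Jensen's inequality within each of the two groups gives
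$$R_{\rm C}(D,P)=\min\{\lambda\kappa(\delta)+(1-\lambda)\kappa(b):\ \lambda\delta\le P,\ \lambda\delta+(1-\lambda)v(b)\le D\},$$
with $\lambda\in[0,1]$ and $\delta,b\in[0,\frac12]$.

Fix a minimizer. The convex function $R_{\rm C}(\cdot,P)$ is positive at $D$ and zero at $\frac12$, so the distortion constraint is tight. In particular, $(1-\lambda)v(b)\ge D-P>0$.

If the perception constraint were slack, convexity in $P$ would give $R_{\rm C}(D,P)=R_{\rm C}(D,D)=\kappa(D)$. However,
$$\lambda\kappa(\delta)+(1-\lambda)\kappa(b)\ge\lambda\kappa(\delta)+(1-\lambda)\kappa(v(b))\ge\kappa(D).$$
The first inequality is strict if $b<\frac12$, and the second is strict if $b=\frac12$. So the perception constraint is tight at every minimizer.

This also excludes $\delta=\frac12$, since the first group could then be merged into the second, giving a minimizer with $\lambda=0$. Therefore
$$P=\lambda\delta,\qquad D-P=(1-\lambda)v(b),\tag{5}$$
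with $0<\lambda<1$, $0<\delta<\frac12$, and $0<b\le\frac12$.

*Step 2: A criterion for improvement.* Define
$$\mu=\log\frac{1-\delta}{\delta},\qquad F=\kappa(\delta)+\mu\delta=\log(2-2\delta),\qquad \nu=\frac{F-\kappa(b)}{v(b)}.$$
Keep $b$ fixed, and solve (5) for $(\lambda,\delta)$ at points $(D',P')$ near $(D,P)$. This gives a smooth upper bound $\Phi$ on $R_{\rm C}$ that is exact at $(D,P)$. Its differential there is $-\nu\,d(D'-P')-\mu\,dP'$. Moreover, $R_{\rm C}(D,P)+\nu(D-P)+\mu P=F$.

Consider a triple $(R_0,D_0,P_0)$ and a small $\theta>0$. Define $(D',P')$ by $\theta(D_0,P_0)+(1-\theta)(D',P')=(D,P)$. Then
$$\theta R_0+(1-\theta)\Phi(D',P')=R_{\rm C}(D,P)+\theta\gamma+o(\theta),\tag{6}$$
where $\gamma=R_0+\nu(D_0-P_0)+\mu P_0-F$. We next construct a triple with $\gamma<0$.

*Step 3: The channel.* Fix $a\in(0,\frac12)$. Let $q$ and $p$ be the mass functions of $\mathrm{Ber}(a)$ and $\mathrm{Ber}(a*\delta)$, and let $B$ be the binary symmetric kernel with crossover probability $\delta$. Define a channel with inputs $\{0,1,\star\}$ and binary output by
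$$Q_z(y)=\frac{q(y)B(z|y)}{p(z)}\ \ (z=0,1),\qquad Q_\star=q,\qquad\rho(s)=\mathrm{KL}(Q_s\|q).$$
Every input law satisfies $I(S;Y)\le\mathbb E\rho(S)$.

Let $N\sim p$. Given $N=z$, set $S=\star$ with probability $q(z)/(2p(z))\le1$, and set $S=z$ otherwise. Then $\mathbb P\{S=\star\}=\frac12$, and given $S=\star$ both $N$ and $Y$ have law $q$. As a reconstruction of $N$, the output $Y$ therefore has losses
$$P_0=\mathbb P\{Y\ne N,\ S\ne\star\},\qquad D_0=P_0+\tfrac12v(a).$$
Put $R_0=\kappa(a*\delta)+\mathbb E\rho(S)=\mathbb E[\log(2p(N))+\rho(S)]$. For $y,z\in\{0,1\}$,
$$\log(2p(z))+\log\frac{Q_z(y)}{q(y)}+\mu\mathbf 1\{y\ne z\}=F.$$
Only the event $\{S=\star\}$ thus contributes to $\gamma$, and
$$2\gamma=\nu v(a)+\kappa(a)-F-\mathrm{KL}(q\|p).$$

If $b<\frac12$, take $a=b$, which gives $2\gamma=-\mathrm{KL}(q\|p)<0$. If $b=\frac12$, then $\nu=2F$. With $a=(1-t)/2$ and $\tau=1-2\delta\in(0,1)$,
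$$2\gamma=\big(\tau-\tfrac12\tau^2-\log(1+\tau)\big)t^2+O(t^4),$$
which is negative for small $t>0$.

*Step 4: The code.* Fix $\theta$ so that the left side of (6) is below $R_{\rm C}(D,P)-2\epsilon$ for some $\epsilon>0$. Give $Q$ the budget $\theta\,\mathbb E\rho(S)+\epsilon$. Place it in parallel with a binary symmetric channel of capacity $\theta\kappa(a*\delta)+(1-\theta)\Phi(D',P')+\epsilon$. The total capacity is less than $R_{\rm C}(D,P)$.

Let $m=\lfloor\theta n\rfloor$. By the soft-covering lemma [13], at any rate above $\kappa(a*\delta)$ there are codebooks $\{u^m(j)\}$ for which the total variation distance between $u^m(J)\oplus N^m$ and the uniform law tends to zero. Here $J$ is uniform, and $N^m$ is i.i.d. $p$ and independent of $J$. Call this the ideal model for $X^m$.

The encoder draws $J$ from its ideal conditional law given $X^m$. It maps $X^m\oplus u^m(J)$ symbol by symbol to inputs of $Q$ as in Step 3, and afterwards sends $\star$ at zero cost. It compresses the other $n-m$ source symbols by repeating a source code with losses slightly below $(D',P')$. All indices are sent over the binary symmetric channel with vanishing error probability. The decoder reconstructs the first $m$ symbols as $u^m(J)\oplus Y^m$, using its estimate of $J$, and the rest with the source decoder.

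Consider first the ideal model with error-free indices, and condition on all indices and on the inputs of $Q$. Product couplings bound the limiting losses by values strictly below $D$ and $P$. The channel input is a function of the conditioning variables, so by convexity of $\phi$, conditioning on it alone does not increase the perception loss.

The total variation distance between the actual and ideal joint laws tends to zero. The normalized input cost and both losses change by at most a constant multiple of this distance. For the perception loss, this follows by averaging the continuity bound of [1, Proposition 1] over the channel input. Hence all constraints are met for large $n$. ∎

## Appendix C: Proof of Theorem 3

We need two lemmas. For a fixed dimension $d$, write $\zeta(r)=-\frac d2\log(1-r^2)$.

**Lemma 1.** Let $A,B$ be jointly distributed square-integrable vectors in $\mathbb R^d$. Let $A^\circ$ be a copy of $A$ independent of $B$, and let $0\le r<1$. There is a coupling $(A',B')$ of $p_A$ and $p_B$ such that $I(A';B')\le\zeta(r)$ and
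$$\mathbb E\|A'-B'\|^2\le r\,\mathbb E\|A-B\|^2+(1-r)\,\mathbb E\|A^\circ-B\|^2.$$

The case $A=B$ is contained in [10, Theorem 1].

*Proof:* We first prove a statement about matrices. For a positive probability vector $w\in\mathbb R^N$, let $\Pi(w)$ be the set of symmetric joint mass functions with marginals $w$, and let $I(\pi)$ be the mutual information of $\pi\in\Pi(w)$. Put
$$\sigma_r(w)=r\operatorname{diag}(w)+(1-r)ww^T\in\Pi(w).$$
Let $\mathcal G_N$ be the closed set of symmetric matrices whose quadratic form on $\mathbf 1^\perp$ has at most $d$ positive eigenvalues. Define
$$F(r,w,G)=\min_{\pi\in\Pi(w)}\{I(\pi)+\langle\sigma_r(w)-\pi,G\rangle\},\qquad f_N(r)=\sup_{w,\ G\in\mathcal G_N}F(r,w,G).$$
We claim that
$$f_N(r)\le\zeta(r),\qquad 0\le r<1.\tag{7}$$

*Step 1: Preliminaries.* Adding a matrix of the form $(a_i+a_j)_{ij}$ to $G$ changes neither $F$ nor membership in $\mathcal G_N$. We may therefore normalize $G$ by either $G\mathbf 1=0$ or $Gw=0$.

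The Gibbs variational inequality gives, for all $u\in\mathbb R^N$,
$$F(r,w,G)\ge\Lambda(w,G,u):=\langle\sigma_r(w),G\rangle+2H(w)+2\langle w,u\rangle-\log\sum_{i,j}e^{G_{ij}+u_i+u_j}.$$
Equality holds when $\pi_{ij}=e^{G_{ij}+u_i+u_j}$ belongs to $\Pi(w)$, and this $\pi$ is then the minimizer. Such a $u$ is obtained by maximizing $2\langle w,u\rangle-\sum_{i,j}e^{G_{ij}+u_i+u_j}$, which tends to $-\infty$ as $\|u\|\to\infty$.

The minimizer has positive entries, so $\pi+\sigma_r(\tilde w)-\sigma_r(w)\in\Pi(\tilde w)$ for $\tilde w$ near $w$. Thus $F$ is upper semicontinuous in $(w,G)$.

Since $F$ is affine in $r$, the function $f_N$ is convex. The choice $G=0$ gives $f_N\ge0$, and the choice $\pi=\sigma_r(w)$ gives $f_N(r)\le r\log N$. Hence $f_N$ is continuous on $[0,1)$, $f_N(0)=0$, and $f_1=0$.

We argue by induction on $N$. Assume $f_{N-1}\le\zeta$, and consider any $r\in(0,1)$ with $f_N(r)>\zeta(r)$.

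*Step 2: The supremum at $r$ is attained.* Write $w=((1-\epsilon)w',\epsilon)$. The upper left $(N-1)\times(N-1)$ block of $\sigma_r(w)$ is $m\,\sigma_{r'}(w')$, where
$$m=(1-\epsilon)(1-(1-r)\epsilon),\qquad r'=\frac r{1-(1-r)\epsilon}.$$
Let $G'\in\mathcal G_{N-1}$ be the corresponding block of $G$, and let $\pi'$ attain $F(r',w',G')$. Replacing that block of $\sigma_r(w)$ by $m\pi'$ gives an element of $\Pi(w)$. By the chain rule for relative entropy, its mutual information is at most $H_b(\epsilon)+mI(\pi')$. Therefore
$$F(r,w,G)\le H_b(\epsilon)+mf_{N-1}(r')\le H_b(\epsilon)+\zeta(r').$$
The right side tends to $\zeta(r)$ as $\epsilon\to0$. The same argument applies to each coordinate, so all weights stay bounded away from zero along a maximizing sequence.

Now normalize $G\mathbf 1=0$, and put $\eta=(1-r)\min_iw_i^2$. For $G\ne0$, the choice $\pi=\sigma_r(w)+\eta G/\|G\|$ gives $F\le\log N-\eta\|G\|$. Hence $G$ also stays bounded, and a maximizer $(w,G)$ exists.

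*Step 3: Optimality conditions.* Renormalize the maximizer so that $Gw=0$. Since $\mathbb R^N=\mathbf 1^\perp\oplus\mathbb Rw$, the matrix $G$ now has at most $d$ positive eigenvalues. Choose $u$ and $\pi$ as in Step 1. Then $(w,G,u)$ maximizes $\Lambda$.

For every matrix $M$, we have $(\mathrm{Id}+tM)G(\mathrm{Id}+tM)^T\in\mathcal G_N$. Differentiating $\Lambda$ along these curves at $t=0$ gives
$$(\sigma_r(w)-\pi)G=0.\tag{8}$$
Let $\lambda>0$ be an eigenvalue of $G\operatorname{diag}(w)$, with eigenvector $g$ normalized by $\sum_iw_ig_i^2=1$. The vector $g$ lies in the range of $G$. Hence $\langle w,g\rangle=0$, and (8) gives $\sum_{i,j}\pi_{ij}g_ig_j=r$.

Keep $G$ fixed and make the perturbation
$$w_i(t)=w_i(1+tg_i),\qquad u(t)=u+\frac{tg}{1+r}.$$
The coefficients of $t^2$ in the four terms of $\Lambda$ are, in order,
$$(1-r)\lambda,\qquad-1,\qquad\frac2{1+r},\qquad-\frac{\mathrm{Var}_\pi(g_i+g_j)}{2(1+r)^2}=-\frac1{1+r}.$$
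Their sum must be nonpositive, so $\lambda\le r/(1-r^2)$.

The matrix $G\operatorname{diag}(w)$ is similar to a symmetric matrix congruent to $G$. Its eigenvalues are therefore real, and at most $d$ of them are positive. It follows that
$$\partial_rF(r,w,G)=\operatorname{tr}(G\operatorname{diag}(w))\le\frac{dr}{1-r^2}=\zeta'(r).$$

*Step 4: Proof of (7).* The affine function $F(\cdot,w,G)$ supports $f_N$ at $r$. Thus $f_N'\le\zeta'$ almost everywhere on the open set $\{f_N>\zeta\}$. On each component of this set, the locally Lipschitz function $f_N-\zeta$ is nonincreasing and vanishes at the left endpoint. The set must therefore be empty.

*Step 5: The coupling.* Suppose that $(A,B)$ takes finitely many values $(x_i,y_i)$ with probabilities $w_i$. Put $\mathcal E(\pi)=\sum_{i,j}\pi_{ij}\|x_i-y_j\|^2$. For $\beta\ge0$, let
$$G_{ij}=-\tfrac\beta2\big(\|x_i-y_j\|^2+\|x_j-y_i\|^2\big).$$
For $v\perp\mathbf 1$, we have $v^TGv=2\beta\langle\sum_iv_ix_i,\sum_jv_jy_j\rangle$. This form vanishes on a subspace of codimension at most $d$, so $G\in\mathcal G_N$. By (7),
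$$\sup_{\beta\ge0}\ \min_{\pi\in\Pi(w)}\big\{I(\pi)+\beta\big(\mathcal E(\pi)-\mathcal E(\sigma_r(w))\big)\big\}\le\zeta(r).$$
The function $I$ is continuous and convex on the compact convex set $\Pi(w)$. The minimax theorem therefore gives a $\pi$ with $I(\pi)\le\zeta(r)$ and $\mathcal E(\pi)\le\mathcal E(\sigma_r(w))$. Take $(A',B')=(x_i,y_j)$ with $(i,j)\sim\pi$.

In general, approximate $(A,B)$ in $L^2$ by finitely valued pairs. The resulting couplings are tight. Any weak limit has the required properties, since mutual information and quadratic cost are lower semicontinuous. ∎

**Lemma 2.** Let $Z\leftrightarrow S\leftrightarrow\hat Z$ be a Markov chain, with $Z,\hat Z$ square-integrable in $\mathbb R^d$. Let $\tilde Z$ be defined on the same space, with $(\tilde Z,S)$ distributed as $(Z,S)$. If, for some $r\in[0,1)$,
$$(1-r)\,\mathbb E\|Z-\hat Z\|^2+r\,\mathbb E\|\tilde Z-\hat Z\|^2<d(1-r^2),\tag{9}$$
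then $I(S;\hat Z)\ge h(Z)-\frac d2\log(2\pi e)$.

*Proof:* Let $S_k$ be increasingly fine finite quantizations that generate the $\sigma$-field of $S$. By martingale convergence,
$$\mathbb E\big\langle\mathbb E[Z|S_k],\mathbb E[\hat Z|S_k]\big\rangle\to\mathbb E\langle Z,\hat Z\rangle.$$
So for large $k$, (9) still holds when its first expectation is computed under conditional independence given $S_k$.

Apply Lemma 1 to $(\tilde Z,\hat Z)$ given each value of $S_k$. This yields a pair $(Z',\hat Z')$ with the same conditional marginals, such that $\mathbb E\|Z'-\hat Z'\|^2\le d(1-r^2)$ and
$$I(Z';\hat Z')\le I(S_k;\hat Z')+I(Z';\hat Z'|S_k)\le I(S;\hat Z)+\zeta(r).$$
On the other hand, the classical Shannon lower bound gives
$$I(Z';\hat Z')\ge h(Z)-\tfrac d2\log\big(2\pi e(1-r^2)\big)=h(Z)-\tfrac d2\log(2\pi e)+\zeta(r).$$
The terms $\zeta(r)$ cancel. ∎

We now prove Theorem 3, assuming as we may that $h(X)>-\infty$. Fix a code achieving $(D,P)$. Measurable selection of optimal couplings [14, Corollary 5.22] gives $\tilde X^n$ such that $(\tilde X^n,S^n)$ is distributed as $(X^n,S^n)$ and $\mathbb E\|\tilde X^n-\hat X^n\|^2\le nP$.

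Fix $\epsilon>0$. By (3), there are $r\in[0,1)$ and numbers $d_\ell>0$ with $\sum_\ell d_\ell\le D^*+\epsilon$ such that, for each coordinate $\ell$,
$$(1-r)\,\mathbb E\|X_\ell^n-\hat X_\ell^n\|^2+r\,\mathbb E\|\tilde X_\ell^n-\hat X_\ell^n\|^2<n(1-r^2)d_\ell.$$

Let $\mathcal A=\{\ell:d_\ell<\sigma_\ell^2\}$. In all three sequences, keep only the coordinates in $\mathcal A$, and divide coordinate $\ell$ by $\sqrt{d_\ell}$. Lemma 2 with $d=n|\mathcal A|$, together with (1), gives
$$C\ge h(X_{\mathcal A})-\sum_{\ell\in\mathcal A}\tfrac12\log(2\pi e\,d_\ell).$$
This is trivially true if $\mathcal A$ is empty. Since $h(X)\le h(X_{\mathcal A})+\sum_{\ell\notin\mathcal A}\frac12\log(2\pi e\sigma_\ell^2)$, we obtain
$$C\ge h(X)-\sum_{\ell=1}^L\tfrac12\log\big(2\pi e(d_\ell\wedge\sigma_\ell^2)\big).$$
Subject to $\sum_\ell d_\ell\le D^*+\epsilon$, the last sum is maximized by reverse water-filling. Letting $\epsilon\to0$ proves the first inequality in (4). The second follows from concavity of the logarithm. ∎

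## Appendix D: Proof of Theorem 4

### A. Classical Facts

For $D>0$, the infimum defining $R(D)$ is attained by some pair $(X,U)$. Indeed, the feasible laws are tight, and information and distortion are lower semicontinuous. Put
$$\psi(D)=R(D)+\frac L2\log\frac{2\pi eD}L,$$
and let $N_D$ denote an independent $\mathcal N(0,\frac DL\mathrm{Id})$ vector. We use two standard facts.

**(F1)** The Shannon lower bound states that $\psi(D)\ge h(X)$. Equality forces every optimal pair to satisfy $X=U+N_D$, with $N_D$ independent of $U$. Conversely, such a decomposition gives $\psi=h(X)$ on $(0,D]$.

**(F2)** We have $\psi(D)\to h(X)\in[-\infty,\infty)$ as $D\to0$ (see [15]). This follows from $\psi(D)\le h(X+N_D)$ and lower semicontinuity of relative entropy with respect to a Gaussian law.

Call $D$ *degenerate* if some optimal $U$ lies almost surely in an affine hyperplane. Let $\Sigma_X\succ0$ be the covariance of $X$. The value $\operatorname{tr}\Sigma_X$ is degenerate, and every degenerate value is at least $\lambda_{\min}(\Sigma_X)$.

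The degenerate values form a closed set. To see this, pass to a limit of the optimal pairs and of their hyperplanes, using the bounded second moments and the continuity of $R$. Let $D^\dagger$ be the smallest degenerate value. For $L=1$, it equals $\mathrm{Var}(X)$.

### B. A Channel Over Which Separation Fails

**Lemma 3.** If $0<D_0\le D^\dagger$ and $\psi(D_0)>h(X)$, then separation fails for some channel with $C>R(D_0)$.

*Proof:* The function $\psi$ is locally Lipschitz. By (F2), there is a point $D_1\in(0,D_0)$ at which it has a positive derivative. Put $R_1=R(D_1)$ and $\beta=-R'(D_1)>0$. Then $R_1>R(D_0)$ and
$$D_1<\frac L{2\beta}.\tag{10}$$

*Step 1: The channel.* Let $q$ be the law of an optimal reproduction at $D_1$. For $s\in\mathbb R^L$, define
$$Q_s(dy)=\frac{e^{-\beta\|s-y\|^2}q(dy)}{Z(s)},\qquad\rho(s)=\mathrm{KL}(Q_s\|q),$$
where $Z(s)$ is the normalizing constant. Since $I(S;Y)\le\mathbb E\rho(S)$, the capacity of this channel is at most its budget.

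For every law $V$ and every point $x$,
$$\mathrm{KL}(V\|q)+\beta\int\|x-y\|^2V(dy)=-\log Z(x)+\mathrm{KL}(V\|Q_x).\tag{11}$$
Take $V=V_x$ for a test channel $x\mapsto V_x$, and average over $x\sim p_X$. By the tangent inequality for $R$, the left side is at least $R_1+\beta D_1$. Equality holds for the chosen optimal test channel. The right side is minimized only by $V_X=Q_X$ almost surely. Hence the optimal test channel is $Q$, as is classical [16], and
$$\mathbb E\rho(X)=R_1,\qquad\mathbb E[-\log Z(X)]=R_1+\beta D_1.$$

The laws $Q_s$ form an exponential family with natural parameter $2\beta s$ and everywhere finite log-partition function. Thus $\rho(s)$, the mean $m(s)$, and the covariance $\Sigma(s)$ are smooth in $s$. Since $D_1<D^\dagger$, we have $\Sigma(s)\succ0$. Taylor expansion gives, locally uniformly,
$$\mathrm{KL}(Q_s\|Q_x)=2\beta^2(s-x)^T\Sigma(x)(s-x)+O(\|s-x\|^3).\tag{12}$$

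*Step 2: The code.* The blocklength is one. The encoder privately draws $Y'\sim Q_X$. For a smooth, compactly supported cutoff $\chi:\mathbb R^{2L}\to[0,1]$, let
$$g(x,y)=\frac{\chi(x,y)}{2\beta}\,\Sigma(x)^{-1}(y-m(x)),\qquad\xi=g(X,Y'),$$
and define
$$\Theta=2\,\mathbb E\langle\xi,Y'-m(X)\rangle-2\beta\,\mathbb E[\xi^T\Sigma(X)\xi].$$
Substitution gives
$$\Theta=\frac1{2\beta}\,\mathbb E\big[(2\chi-\chi^2)\,(Y'-m(X))^T\Sigma(X)^{-1}(Y'-m(X))\big],$$
which increases to $L/(2\beta)$ as $\chi\uparrow1$. By (10), we can fix $\chi$ with $\Theta>D_1$.

For small $r>0$, the encoder sends $S=X-r\xi$, and the decoder outputs $\hat X=Y$. Set the budget to $\Gamma_r=\mathbb E\rho(S)$. The vector $\xi$ is bounded and vanishes unless $(X,Y')$ lies in a fixed compact set, so $\Gamma_r\to R_1$ as $r\to0$.

*Step 3: Distortion.* Let $D_r=\mathbb E\|X-Y\|^2$. Apply (11) with $V=Q_S$ and $x=X$, and then use (12):
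$$\Gamma_r+\beta D_r=R_1+\beta D_1+2\beta^2r^2\,\mathbb E[\xi^T\Sigma(X)\xi]+o(r^2).\tag{13}$$
In particular, $D_r\to D_1$.

*Step 4: Perception.* The pair $(X,Y')$ has a density with respect to the product of Lebesgue measure and $q$. For each $y$ and small $r$, the map $x\mapsto x-rg(x,y)$ is a diffeomorphism, and it tends to the identity in $C^1$.

Push-forwards of an integrable density under such maps converge to that density in $L^1$. This is immediate for continuous compactly supported functions and extends by approximation. Dominated convergence in $y$ now shows that $p_{SY'}\to p_{XY'}$ in total variation.

The joint law $p_S(ds)Q_s(dy)$ has the same limit. By a maximal coupling given $S$, there is therefore a vector $\tilde Y$ with conditional law $Q_S$ given $S$ and with $\mathbb P\{\tilde Y\ne Y'\}\to0$.

Given $S$, the pair $(X,\tilde Y)$ couples $p_{X|S}$ and $p_{\hat X|S}$. Hence the perception loss is at most $P_r:=\mathbb E\|X-\tilde Y\|^2$.

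The vectors $Y$ and $\tilde Y$ have the same law, and $\mathbb E[Y|X,S]=\mathbb E[\tilde Y|S]=m(S)$. It follows that
$$D_r-P_r=2\,\mathbb E\langle X,\tilde Y-m(S)\rangle=2r\,\mathbb E\langle\xi,\tilde Y-m(S)\rangle.$$
On $\{\xi\ne0\}$, the vectors $X$, $Y'$, and $S$ lie in a fixed compact set. Thus $m(S)-m(X)\to0$ uniformly, and $\mathbb E[\|\tilde Y-Y'\|^2\mathbf 1\{\xi\ne0\}]$ stays bounded. The Cauchy–Schwarz inequality then gives $\mathbb E\langle\xi,\tilde Y-Y'\rangle\to0$, so
$$D_r-P_r=2r\,\mathbb E\langle\xi,Y'-m(X)\rangle+o(r).\tag{14}$$

*Step 5: Comparison with separation.* Put $e_r=(1-r)D_r+rP_r$, which tends to $D_1$. By (13) and (14),
$$\beta e_r=R_1+\beta D_1-\Gamma_r-\beta\Theta r^2+o(r^2).$$
Proposition 1, (3), and the tangent inequality for $R$ at $D_1$ yield
$$R_{\rm C}(D_r,P_r)\ge R\Big(\frac{e_r}{1-r^2}\Big)\ge R_1-\beta\Big(\frac{e_r}{1-r^2}-D_1\Big)=\Gamma_r+\beta(\Theta-D_1)r^2+o(r^2).$$
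For small $r$, this exceeds $\Gamma_r$ and hence the capacity, although $(D_r,P_r)$ is achievable.

Finally, $p_{SY}\to p_{XY'}$, so lower semicontinuity gives $\liminf_{r\to0}I(S;Y)\ge R_1>R(D_0)$. The capacity therefore exceeds $R(D_0)$ for small $r$. ∎

### C. Completion of the Proof

*Part 2.* Necessity follows from Lemma 3, and the equivalent formulation follows from (F1).

For sufficiency, suppose that $\psi(D_0)=h(X)$ and $C\ge R(D_0)$, and let $(D,P)$ be achievable. If $D^*\ge D_0$, then $R(D^*)\le R(D_0)\le C$. Otherwise $\psi(D^*)=h(X)$ by (F1), and Theorem 3 gives $R(D^*)\le C$.

*Part 1.* Sufficiency is Corollary 1. We prove necessity by induction on $L$. Suppose that separation holds for $X$ over every channel.

Lemma 3 gives $\psi(D^\dagger)=h(X)$. By (F1), $X=U+N$, where $U$ lies in a hyperplane, $N\sim\mathcal N(0,\omega\,\mathrm{Id})$ is independent of $U$, and $\omega=D^\dagger/L$. If $L=1$, then $U$ is constant and $X$ is Gaussian.

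Let $L>1$. After a Euclidean isometry, $X=(\bar X,X_L)$, where $X_L\sim\mathcal N(0,\omega)$ is independent of $\bar X$. The vector $\bar X$ has a Gaussian component of covariance $\omega\,\mathrm{Id}$. It therefore has a density, and its rate-distortion function $\bar R$ equals its Shannon lower bound on $(0,(L-1)\omega]$. By the induction hypothesis, it suffices to show that separation holds for $\bar X$ over every channel.

Suppose instead that $(D,P)$ is achievable for $\bar X$ over a channel with $C<\bar R(D^*)$. By (3) and continuity, there is an $r\in[0,1)$ such that
$$\bar D=\frac{(1-r)D+rP}{1-r^2}\quad\text{satisfies}\quad\bar R(\bar D)>C.$$
Since $\bar D\ge D^*$, Theorem 3 forces $\bar D>(L-1)\omega$.

By convexity, the slope of $\bar R$ is at least $-1/(2\omega)$ to the right of $(L-1)\omega$. Also, $\frac12\log(\omega/\delta)\ge(\omega-\delta)/(2\omega)$. The rate-distortion formula for independent components therefore gives
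$$R(\bar D+\omega)=\min_{0<\delta\le\omega}\Big\{\bar R(\bar D+\omega-\delta)+\frac12\log\frac\omega\delta\Big\}=\bar R(\bar D)>C.\tag{15}$$

Extend the code to $X$ by letting the decoder generate the last coordinate i.i.d. from $\mathcal N(0,r^2\omega)$, independently of everything else. This achieves the pair
$$\big(D+(1+r^2)\omega,\ P+(1-r)^2\omega\big).$$
By (3), the value of $D^*$ for this pair is at most $\bar D+\omega$. Proposition 1 and (15) then contradict separation for $X$. Hence $\bar X$ is Gaussian, and so is $X$. ∎
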